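# A Short Proof of the Shadow-Norm Bound on the Quantum Sample Complexity of Measurement Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns learning a quantum measurement from labeled quantum states. Heidari and Szpankowski bounded the sample complexity of a class $\mathcal C$ by $O(V_{\mathcal C^*}\log|\mathcal C^*|)$, where $\mathcal C^*$ is the set of its extreme points and $V_{\mathcal C^*}$ is a squared shadow norm. We derive this bound from two moments and one application of the Cauchy–Schwarz inequality, with no concentration inequality and no uniform convergence. With an absolute constant, the original statement needs two corrections, and we show by example that neither can be dropped. The same proof covers the original algorithm and a variant for which one of the corrections disappears.

## I. Introduction

Many learning problems in physics come with data in the form of quantum states. Such data are costly to prepare, cannot be copied, and are disturbed when measured. The number of samples a learner consumes is therefore a basic measure of its cost.

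In the classical probably approximately correct (PAC) model [1], a finite class is learned from $O(\log|\mathcal C|)$ samples, because every predictor can be tested on the same data. In the quantum model (QPAC) of [2], the predictors are measurements and may be incompatible. The first bounds were linear in $|\mathcal C|$ in the worst case [2]. Later work treated infinite classes [3], [4] and entangled learning rules [5].

Heidari and Szpankowski [6] obtained a logarithmic bound with *quantum shadow risk minimization* (QSRM). This algorithm turns each sample into a classical shadow [7] and minimizes the average shadow loss over $\mathcal C^*$. Their main theorem states that its sample complexity is

$$O\Big(\frac{V_{\mathcal C^*}}{\epsilon^2}\log\frac{|\mathcal C^*|}{\delta}\Big).\tag{1}$$

### A. Main Contributions

**A short proof.** Earlier arguments first show that the losses of all predictors are estimated accurately. We omit that step. Each predictor receives a positive score $F$, a product with one factor per sample. If a bad predictor has the lowest score, then $F(\text{best})\sum_{\text{bad}}1/F\ge1$. Cauchy–Schwarz separates the two factors, and their expectations are immediate. The proof, in Sections IV-A and IV-B, uses no cited result.

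**The precise form of the bound.** For a fixed ensemble and a fixed class with $V_{\mathcal C^*}>0$, our theorem gives (1) for QSRM as stated. If the constant in (1) is meant to be absolute, the statement is false for two reasons.

- The labels are random even when $V_{\mathcal C^*}=0$. We therefore replace $V_{\mathcal C^*}$ by $(\sqrt{V_{\mathcal C^*}}+\tau)^2$ for an explicit $\tau\le1/2$. In the standard examples this changes only the constant.
- The plain average attains the rate only for small $\epsilon$. This restriction appears in the proof in [6], but not in the theorem.

We prove a bound for QSRM at every $\epsilon$. It has the stated rate, with the first correction, throughout the range of the original argument. Changing one scalar function in the algorithm gives that rate for all $\epsilon$.

## II. Model Formulation

**Notations:** The Hilbert space has dimension $d<\infty$ and canonical basis $|1\rangle,\dots,|d\rangle$. The label set $\mathcal Y$ is finite. A predictor is a POVM $M=\{M_{\hat y}:\hat y\in\mathcal Y\}$.

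### A. Quantum Learning Model

The learner receives $n$ independent samples $(|\phi_i\rangle,y_i)$ from an unknown distribution $D$. As in [6], the bounded loss function $l$ is scaled to take values in $[0,1]$. The loss operator and the expected loss of $M$ are

$$\mathcal L_M(y)=\sum_{\hat y}l(y,\hat y)M_{\hat y},\qquad L_D(M)=\mathbb E\,\langle\phi|\mathcal L_M(y)|\phi\rangle .$$

For a class $\mathcal C$ of predictors, let $\mathsf{opt}=\inf_{M\in\mathcal C}L_D(M)$.

**Definition 1 (QPAC).** An algorithm *$(\epsilon,\delta)$-learns* $\mathcal C$ from $n$ samples if, for every $D$, it returns with probability at least $1-\delta$ a measurement whose loss is below $\mathsf{opt}+\epsilon$. The sample complexity is the least $n$ for which such an algorithm exists.

As usual, a learner may be told $\epsilon$ and $\delta$. QSRM uses neither.

### B. Related Works on Shadow Risk Minimization

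Bounds of the form (1) can be reached through three estimators. The proof in [6] applies a martingale inequality of Bernstein type to the *empirical mean*. Zhao, Rubin and Miyake [8] had analyzed that estimator for bounded shadows. Helsen and Walter [9] showed that Clifford shadows have heavy tails.

Huang, Kueng and Preskill [7] use the *median of means*. Its analysis applies Chebyshev's inequality within batches and a binomial tail bound across batches.

The shortest route we know uses a *soft-truncated mean*. The method is due to Catoni [10], and was used for classical risk minimization in [11]. Zambrano recently applied it to shadows.

**Fact 1 ([12, Theorem 1 and (21)]).** Suppose $m$ unbiased shadow estimators have second moments at most $s^2$. If $n\ge 2s^2\epsilon^{-2}\ln(2m/\delta)$, then with probability at least $1-\delta$ their suitably tuned soft-truncated means all have error at most $\epsilon$.

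We quote this only for comparison. To learn by this route, one bounds two exponential moments and converts each into a tail bound (see [13, Section 3.1]). One then takes a union bound at accuracy $\epsilon/2$, and finally compares the empirical and true minimizers. Like the median of means, this route gives no guarantee for QSRM itself.

We keep Catoni's idea of bounding an exponentiated odd function by a quadratic. A single inequality then replaces the tail bounds, the uniform estimate and the comparison. The device of bounding an error indicator by a fractional power of a sum of ratios comes from Gallager's proof of the coding theorem [14].

## III. Main Results

### A. Measuring the Empirical Loss

We recall the classical shadows of [7]. Draw a unitary $U$ from a fixed ensemble and measure the sample with the projectors $\omega_{U,j}=U|j\rangle\langle j|U^\dagger$. On Hermitian operators, define

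$$\Gamma[O]=\mathbb E_U\sum_j\operatorname{tr}(O\omega_{U,j})\,\omega_{U,j}.$$

The ensemble is assumed to be tomographically complete, meaning that $\Gamma$ is invertible. Let $\omega_i$ be the projector observed on sample $i$. The shadow and the shadow loss are

$$\hat\rho_i=\Gamma^{-1}[\omega_i],\qquad \hat L_i(M)=\operatorname{tr}\big(\mathcal L_M(y_i)\hat\rho_i\big).$$

Let $\mathcal C^*$ be the set of extreme points of the closed convex hull $\bar{\mathcal C}$ of $\mathcal C$. We assume throughout that $\mathcal C^*$ is finite. QSRM returns a minimizer of $\sum_i\hat L_i(M)$ over $\mathcal C^*$.

### B. Moment bounds

**Definition 2 ([7]).** The shadow norm of a Hermitian operator $O$ is given by

$$\|O\|_{\rm shadow}^2=\max_\sigma\ \mathbb E_U\sum_j\operatorname{tr}(\sigma\omega_{U,j})\,\big(\operatorname{tr}(\Gamma^{-1}[O]\,\omega_{U,j})\big)^2,$$

where $\sigma$ ranges over density operators.

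Put $t_M(y)=\operatorname{tr}\mathcal L_M(y)/d\in[0,1]$. Let $g(y)$ be the midpoint between the largest and smallest values of $t_M(y)$ over $M\in\mathcal C^*$. With maxima taken over $M\in\mathcal C^*$ and $y\in\mathcal Y$, define

$$V=\max\|\mathcal L_M(y)-t_M(y)I\|^2_{\rm shadow},\qquad \tau=\max|t_M(y)-g(y)|,\qquad W=(\sqrt V+\tau)^2.$$

Here $V$ is the quantity $V_{\mathcal C^*}$ of [6], and $\tau\le1/2$. We work with the shifted losses

$$X_i(M)=\hat L_i(M)-g(y_i).$$

The shift is the same for all predictors, so it affects no comparison between them.

**Proposition 1.** For every $D$ and every $M\in\mathcal C^*$,

$$\mathbb E X_i(M)=L_D(M)-\mathbb E g(y),\qquad \mathbb E\big[X_i(M)^2\big]\le W.$$

If $W=0$, all predictors have the same loss, so we assume $W>0$. Let $B$ be the largest value of $|X_i(M)|$ over $M\in\mathcal C^*$, labels, outcomes $j$, and unitaries in the support of the ensemble. It is finite by compactness.

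### C. A product rule on the extreme points

> **Algorithm 1: Product rule**
>
> **Input:** $\mathcal C^*$, $n$ samples, a function $f:\mathbb R\to(0,\infty)$, and $\lambda>0$.
>
> 1. Form the shadow of each sample, using independent unitaries.
> 2. For each $M\in\mathcal C^*$, compute $F(M)=\prod_{i=1}^n f\big(\lambda X_i(M)\big)$.
> 3. Return any minimizer of $F$.

For $f=\exp$, this is exactly QSRM, whatever the value of $\lambda$.

**Theorem 1.** Let $\mathcal C^*$ be finite and let $\epsilon,\delta\in(0,1)$.

**(a)** QSRM $(\epsilon,\delta)$-learns $\mathcal C$ whenever

$$n\ge\max\Big\{\frac{8W}{\epsilon^2},\frac{2B}{\epsilon}\Big\}\ln\frac{|\mathcal C^*|}{\delta^2}.$$

The first term is the maximum when $\epsilon B\le4W$.

**(b)** Algorithm 1 with $f(u)=u+\sqrt{1+u^2}$ and $\lambda=\epsilon/(4W)$ $(\epsilon,\delta)$-learns $\mathcal C$ whenever

$$n\ge\frac{8W}{\epsilon^2}\ln\frac{|\mathcal C^*|}{\delta^2}.$$

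**Corollary 1.** If $\tau\le\sqrt V$, then $n\ge64V\epsilon^{-2}\ln(|\mathcal C^*|/\delta)$ samples suffice for all $\epsilon$ and $\delta$. They suffice for QSRM when $\epsilon B\le 4W$. The hypothesis $\tau\le\sqrt V$ holds in each of the following cases:

1. The predictors are unitary conjugates of one POVM, as for a variational circuit with a fixed readout.
2. The loss is the 0–1 loss, and some $M_y$ with $M\in\mathcal C^*$ is a projector other than $0$ and $I$.

*Proof.* The hypothesis gives $W\le4V$, so Theorem 1 applies. In case 1, $t_M(y)$ does not depend on $M$, and $\tau=0$. In case 2, $\mathcal L_M(y)=I-M_y$ has eigenvalues $0$ and $1$, so its traceless part has an eigenvalue of modulus at least $1/2$. On the corresponding eigenvector, the unbiased shadow estimate has second moment at least $1/4$. Hence $\sqrt V\ge1/2\ge\tau$. ∎

### D. Necessity of the two corrections

Neither $\tau$ nor the term containing $B$ can be deleted from Theorem 1.

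**Proposition 2.** Consider binary labels and the 0–1 loss.

**(a)** There are classes of two predictors, with $V$ zero or arbitrarily small and positive, for which every $(\epsilon,\delta)$-learner with $\epsilon\le1/6$ needs $n\ge\frac1{32\epsilon^2}\ln\frac1{4\delta}$.

**(b)** For the Clifford ensemble on $q\ge2$ qubits, there is a class of two predictors with $V\le3$ and $\tau=0$ on which QSRM needs more than $2^q/4$ samples at $\epsilon=1/4$ and $\delta=2^{-5q^2}/8$.

In example (b), expression (1) is $O(q^2)$. The learner of Theorem 1(b) attains this rate, while QSRM misses it exponentially.

## IV. Proof of the Main Results

### A. Proof of Proposition 1

This is the moment computation of [7], with the label included. The expression $\operatorname{tr}(A\,\Gamma[O])$ is symmetric in $A$ and $O$, and $\Gamma[I]=I$. Thus $\Gamma^{-1}$ is self-adjoint and fixes $I$, which gives

$$\operatorname{tr}(O\hat\rho_i)=\operatorname{tr}(\Gamma^{-1}[O]\,\omega_i),\qquad \operatorname{tr}\hat\rho_i=1.\tag{2}$$

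Condition on the sample, with state $\rho$ and label $y$. Born's rule gives $\mathbb E\,\omega_i=\Gamma[\rho]$, so $\mathbb E\hat\rho_i=\rho$. Averaging over the sample proves the first claim. Next,

$$X_i(M)=\operatorname{tr}\big[(\mathcal L_M(y)-t_M(y)I)\hat\rho_i\big]+\big(t_M(y)-g(y)\big).$$

By (2) and Definition 2, the first term has second moment at most $V$. The second has modulus at most $\tau$. The triangle inequality in $L^2$ proves the second claim. ∎

### B. Proof of Theorem 1

We first recall why extreme points suffice, as observed in [6].

**Lemma 1.** Some $M^*\in\mathcal C^*$ satisfies $L_D(M^*)=\mathsf{opt}$.

*Proof.* Since $L_D$ is linear, its minimum on the compact set $\bar{\mathcal C}$ is $\mathsf{opt}$. Choose a minimizer of largest Euclidean norm. If it were the midpoint of two distinct points of $\bar{\mathcal C}$, both would be minimizers and one would have larger norm. So it is extreme. ∎

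For part (a), take $f=\exp$ and $\lambda=1/\max\{4W/\epsilon,B\}$. In both parts we then have

$$\lambda\le\frac{\epsilon}{4W},\qquad n\ge\frac2{\lambda\epsilon}\ln\frac{|\mathcal C^*|}{\delta^2}.$$

Moreover, every possible value $u$ of $\pm\lambda X_i(M)$ satisfies

$$f(u)f(-u)=1,\qquad f(u)\le1+u+u^2.\tag{3}$$

In (a), the inequality holds because $|u|\le1$, so $e^u-1-u\le u^2\sum_{k\ge2}1/k!\le u^2$. In (b), it holds because $\sqrt{1+u^2}\le1+u^2$.

Write $\mu_M=\mathbb EX_1(M)$. Independence, (3), Proposition 1 and $1+x\le e^x$ give

$$\mathbb E\big[F(M)^{\pm1}\big]=\big(\mathbb E f(\pm\lambda X_1(M))\big)^n\le e^{n(\pm\lambda\mu_M+\lambda^2W)}.\tag{4}$$

Call $M\in\mathcal C^*$ *bad* if $L_D(M)\ge\mathsf{opt}+\epsilon$, or equivalently $\mu_M\ge\mu_{M^*}+\epsilon$. If the algorithm fails, some bad $M$ has $F(M)\le F(M^*)$. Therefore

$$\mathbf 1_{\rm fail}\le\Big(F(M^*)\sum_{M\text{ bad}}F(M)^{-1}\Big)^{1/2}.$$

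Take expectations, and apply Cauchy–Schwarz and then (4):

$$\mathbb P(\text{fail})^2\le\mathbb E\big[F(M^*)\big]\sum_{M\text{ bad}}\mathbb E\big[F(M)^{-1}\big]\le|\mathcal C^*|\,e^{n(2\lambda^2W-\lambda\epsilon)}\le|\mathcal C^*|\,e^{-n\lambda\epsilon/2}\le\delta^2 .$$

This proves both parts. ∎

**Remark 1 (Constants).** The function in (b) satisfies the stronger bound $f(u)\le1+u+u^2/2$, so $\ln f=\operatorname{arsinh}$ is an influence function in the sense of [10]. With $\lambda=\epsilon/(2W)$, the same lines show that $4W\epsilon^{-2}\ln(|\mathcal C^*|/\delta^2)$ samples suffice. Fact 1 at accuracy $\epsilon/2$ gives the larger bound $8W\epsilon^{-2}\ln(2|\mathcal C^*|/\delta)$.

**Remark 2 (Range of the original argument).** At deviation $\epsilon/2$, the inequality used in [6, Lemma 1] requires $\epsilon b\le4\operatorname{var}X_i(M)$, where $b$ bounds $|X_i(M)-\mu_M|$. Choose $M$ and $y$ attaining $B$, and let $D$ pair the label $y$ with a uniformly random basis state. Then $\operatorname{var}X_i(M)\le V$ and $b\ge B-\tau$. So a distribution-free use of that inequality requires $\epsilon B\le4V+\epsilon\tau$.

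If $\epsilon\le2\sqrt W$, this implies our condition $\epsilon B\le4W$. If $\epsilon>2\sqrt W$, no predictor is bad, since $|\mu_M|\le\sqrt W$ for every $M$ and $D$. Thus no part of the original range is lost.

### C. Proof of Proposition 2

**(a)** We use Le Cam's two-point method. For $0\le\eta<1/2$, take the two predictors whose elements for the outcome $1$ are $\eta|2\rangle\langle2|$ and $I-\eta|2\rangle\langle2|$. Then $V$ is proportional to $\eta^2$.

Let the state always be $|1\rangle$, and let the label be $1$ with probability $\frac12\pm2\epsilon$. A measurement that outputs $1$ with probability $a$ on this state has excess loss $4\epsilon(1-a)$ or $4\epsilon a$, respectively. Success requires $a>3/4$ in the first case and $a<1/4$ in the second.

A learner therefore distinguishes the two laws $P,Q$ of the label sequence, with both error probabilities at most $\delta$. Hence

$$2\delta\ge\sum\min(P,Q)\ge\tfrac12\Big(\sum\sqrt{PQ}\Big)^2=\tfrac12(1-16\epsilon^2)^n\ge\tfrac12e^{-32n\epsilon^2}.$$

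The second inequality is Cauchy–Schwarz together with $\sum\max(P,Q)\le2$. The last uses $16\epsilon^2\le1/2$. Rearranging gives the claim.

**(b)** Let $d=2^q$. We use two facts from [7] about the Clifford ensemble: $\hat\rho_i=(d+1)\omega_i-I$, and $\|O\|^2_{\rm shadow}\le3\operatorname{tr}O^2$ for traceless Hermitian $O$. The example exploits the heavy tails found in [9].

For $a=1,2$, let $M^a$ be the predictor with $M^a_1=|a\rangle\langle a|$. Then $V\le3$ and $\tau=0$. Let the label always be $1$, and let the state be $|1\rangle$ with probability $2/3$ and $|2\rangle$ otherwise. The two losses are $1/3$ and $2/3$, so returning $M^2$ is a failure. QSRM returns $M^2$ whenever

$$\sum_i\langle2|\omega_i|2\rangle>\sum_i\langle1|\omega_i|1\rangle.\tag{5}$$

A Clifford unitary is determined up to phase by the images of the $2q$ Pauli generators, each of which is a signed Pauli string. So there are at most $(2\cdot4^q)^{2q}\le2^{5q^2}$ of them up to phase. With probability at least $2^{-5q^2}/3$, the first state is $|2\rangle$ and the first unitary is the identity. In that event $\omega_1=|2\rangle\langle2|$.

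Independently, each later sample has $\mathbb E\langle1|\omega_i|1\rangle=\frac{5/3}{d+1}<\frac2d$. If $1\le n\le d/4$, Markov's inequality gives $\sum_{i\ge2}\langle1|\omega_i|1\rangle<1$ with probability at least $1/2$. The two events together imply (5). So QSRM fails with probability at least $2^{-5q^2}/6>\delta$. ∎

## Conclusion

The shadow-norm bound on quantum sample complexity follows from two moments of a single shadow and one Cauchy–Schwarz inequality for a product score. Exponential factors give QSRM, and the factors $u+\sqrt{1+u^2}$ give a learner with the same rate at every accuracy. The two examples show that the label term cannot be dropped for any learner, and that the restriction on the accuracy cannot be dropped for QSRM.
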